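\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
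\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Implicitly Normalized Online PCA for All Times: Exact High-Dimensional Dynamics from Any Start, with General Covariance and Non-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension $p\to\infty$, implicitly normalized online PCA (INO-PCA) is known to follow a deterministic PDE for $\mathcal O(p)$ steps, from an informative start, with Gaussian data and white noise. We remove these four restrictions. The covariance may be any well-conditioned matrix with a gap below its leading eigenvalue, the data need only satisfy moment conditions, and the initial direction is arbitrary. We prove that the joint empirical distribution of the estimate and the true component stays within $p^{-c}$ of an explicit mean-field flow for any polynomial number of steps. Up to sign, the same bound holds at every later step. The flow needs just one correction: a Gaussian variable of explicit variance is added to its initial overlap. The result holds above, below and at the phase transition. It yields the recovery threshold and the steady state for a general noise spectrum, and the sharp, random escape time from a cold start. The same analysis applies to Oja's algorithm.
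\end{abstract}

\noindent\textbf{Keywords:} online learning, principal component analysis, measure-valued process, long-time behavior, search phase, universality.

\section{Introduction}

High-dimensional scaling limits replace a random learning algorithm by an evolution equation, from which learning curves and phase transitions can be read off \citep{wang2016,wang2017,bgj2022}. Such limits are usually proved on a fixed time interval, which corresponds to $\mathcal O(p)$ samples. However, a randomly initialized online PCA algorithm learns nothing in that time, and statements about its steady state concern still longer times. This leads to the following question:

\medskip
\textit{Does one explicit limit describe the entire run of an online PCA algorithm, from an arbitrary start to the steady state, and does it survive when the noise is neither white nor Gaussian?}
\medskip

We study this question for the INO-PCA algorithm of \citet{demir2025},
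\[
\bx_{k+1}=\bx_k+\frac{\tau}{p}\Big(\by_k\by_k^\top\frac{\bx_k}{\lambda_k}-\bx_k\Big),\qquad \lambda_k=\frac{\norm{\bx_k}}{\sqrt p}.
\]
Their main theorem, which builds on \citet{wang2017}, concerns the Gaussian spiked model with a nonzero limiting initial overlap. It states that the joint empirical measure of the estimate and the true component converges weakly, on bounded time intervals, to the solution of a nonlinear PDE.

For related algorithms, these restrictions have been relaxed separately. \citet{collins2024} derive deterministic equivalents of stochastic gradient descent for Gaussian data with general covariance. \citet{gj2025} prove universality of ODE limits for product noise and delocalized vectors. Both limit theorems concern $\mathcal O(p)$ steps. \citet{bgj2021} estimate the order of the length of the search phase. The closest result to ours is that of \citet{dey2026}. For Oja's algorithm with a uniformly random start, it gives the sharp $p\log p$ threshold and the random limit of the overlap near that threshold. It assumes Gaussian data with white noise, so that the overlap is a one-dimensional Markov chain.

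In our setting no fixed number of order parameters is Markov, and the step size of INO-PCA is itself coupled to the state. The trajectory may also pass near several unstable equilibria, where standard error bounds grow exponentially. We show that \emph{relative} errors are nevertheless amplified by at most a constant, uniformly in time, dimension and initial direction.

\noindent The contributions of this paper are the following:
\begin{itemize}
\item We prove a mean-field limit with polynomial error for all polynomial times, and up to sign for all times. It allows any initial direction, general covariance and non-Gaussian data (Theorem~\ref{thm:main}).
\item We deduce that the PDE of \citet{demir2025} is valid for polynomially many steps and for non-Gaussian data (Corollary~\ref{cor:pde}).
\item We find the phase transition and the steady state of the algorithm for a general noise spectrum (Corollary~\ref{cor:steady}).
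\item We show that a cold start produces a deterministic learning curve with a random sign and an explicit random delay (Corollary~\ref{cor:cold}).
\item We obtain the corresponding results for Oja's algorithm. These extend the theorem of \citet{dey2026} to anisotropic, non-Gaussian data and to the full empirical measure (Theorem~\ref{thm:oja}).
\end{itemize}

Section~\ref{sec:setting} gives the setting, Section~\ref{sec:main} the main theorem, and Section~\ref{sec:conseq} its consequences. Section~\ref{sec:informal} explains the argument informally. The proofs are in the appendices.

\paragraph{Notation}
Vectors and matrices are boldfaced, and $x^i$ is the $i$-th entry of $\bx$. We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{\cdot}_F$ and $\norm{\cdot}_{\tr}$ for the Frobenius and trace norms. The subscript $k$ counts iterations, and $t=k/p$ is macroscopic time. Positive constants $c,C$ may change from line to line and depend only on the constants in A.1--A.4 below. We write $X\asymp Y$ if $cY\le X\le CY$. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $D$, it has probability at least $1-p^{-D}$ once $p\ge p_0(D)$.

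\section{Setting and the algorithm}\label{sec:setting}

\subsection{Problem formulation}
The samples $\by_0,\by_1,\dots$ are independent copies of a vector $\by\in\R^p$. The matrix $\bS=\E\by\by^\top$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ and orthonormal eigenvectors $\be_1,\dots,\be_p$. The target is $\bxi=\sqrt p\,\be_1$. We make the following assumptions, with constants $L\ge2$ and $L_q$ that do not depend on $p$.

\paragraph{A.1} $1/L\le\sigma_p$, $\sigma_1\le L$, and $\sigma_1-\sigma_2\ge1/L$.
\paragraph{A.2} $(\E|\ba^\top\by|^q)^{1/q}\le L_q\norm{\ba}$ for all $\ba\in\R^p$ and $q\ge2$.
\paragraph{A.3} $\Var(\by^\top\bB\by)\le L\norm{\bB}_F^2$ for all symmetric $\bB$.
\paragraph{A.4} The initial vector $\bx_0$ is deterministic, and $\tau$ and $\norm{\bx_0}/\sqrt p$ lie in $[1/L,L]$.

\medskip
A random start that is independent of the data is covered by conditioning on it. Assumptions A.2 and A.3 hold for the image, under a matrix of bounded norm, of independent centered variables with uniformly bounded moments of each order. They also hold for centered laws with a dimension-free Poincar\'e inequality. In particular, they hold in the spiked model \citep{johnstone2001}
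\begin{equation}\label{eq:spiked}
\by=\sqrt{\omega/p}\;g\,\bxi+\mathbf g,\qquad \bS=\bI+\frac{\omega}{p}\bxi\bxi^\top ,
\end{equation}
where $g$ and the entries of $\mathbf g$ are such variables, with unit variance. \citet{demir2025} take them Gaussian. We need neither exchangeability nor delocalization of $\bx_0$ or $\bxi$.

\subsection{The algorithm}
We analyze the update
\begin{equation}\label{eq:update}
\bx_{k+1}=\bx_k+\frac{\tau}{p}\Big(\by_k\by_k^\top\frac{\bx_k}{\lambda_k}-\bx_k\Big),\qquad
\lambda_k=\frac{\norm{\bx_k}}{\sqrt p},\qquad Q_k=\frac{\bxi^\top\bx_k}{p\lambda_k},
\end{equation}
through the joint empirical measure $\mu_k^p=\frac1p\sum_{i}\delta_{(x_k^i,\xi^i)}$. For a measure $\mu$ on $\R^2$, put $\lambda(\mu)=(\int x^2d\mu)^{1/2}$ and $Q(\mu)=\int x\xi\,d\mu/\lambda(\mu)$. We measure errors by
\[
\dd(\mu,\mu')=\mathcal W_1(\mu,\mu')+|Q(\mu)-Q(\mu')|+|\lambda(\mu)-\lambda(\mu')|,
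\]
where $\mathcal W_r$ is the Wasserstein distance of order $r$.

\subsection{Transition to theoretical analysis}
Let $\bPi=\bI-\be_1\be_1^\top$ and $\bGa=\frac p{p-1}\bPi\bS\bPi$. For a real number $z$, the \emph{flow with seed $z$} is
\begin{equation}\label{eq:flow}
d\bX_t=\tau\Big(\frac{\bS}{\lambda_t}-\bI\Big)\bX_t\,dt+\tau\sqrt{R_t}\;\bGa^{1/2}d\mathbf b_t,\qquad \bX_0=\bPi\bx_0+z\bxi .
\end{equation}
Here $\mathbf b$ is a standard Brownian motion in $\R^p$, and
\[
\lambda_t^2=\E\norm{\bX_t}^2/p,\qquad R_t=\E[\bX_t^\top\bS\bX_t]\big/\E\norm{\bX_t}^2 .
\]
This is a Gaussian process. Its coefficients solve a closed system of ODEs, which has a unique global solution (Appendix~\ref{app:flow}). We put
\[
\mu_t^z=\frac1p\sum_{i=1}^p\operatorname{Law}(X_t^i,\xi^i),\qquad Q_t^z=Q(\mu_t^z).
\]
The seed $z_0=\lambda_0Q_0$ gives $\bX_0=\bx_0$.

Write $\langle f(\sigma)\rangle=\frac1{p-1}\sum_{i\ge2}f(\sigma_i)$. Let $\lambda_b$ be the unique root in $(\sigma_2,\infty)$ of
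\begin{equation}\label{eq:lb}
2\lambda_b=\tau\Big\langle\frac{\sigma^2}{\lambda_b-\sigma}\Big\rangle,\qquad\text{and put}\qquad \Delta=\sigma_1-\lambda_b .
\end{equation}
The number $\lambda_b$ is the equilibrium norm of an estimate orthogonal to $\bxi$. The sign of $\Delta$ decides whether the algorithm learns.

\section{Main theoretical results: learning dynamics for all times}\label{sec:main}

Let $a>0$ be a small constant, fixed in the proof, and let $S=\lceil p^a\rceil$. We define a deterministic number $\varsigma\ge0$. If $\Delta\le0$, set $\varsigma=0$. If $\Delta>0$, set $\bK=\Cov\big((\be_1^\top\by)\by\big)$ and
\begin{equation}\label{eq:varsigma}
\varsigma^2=\tau^2\int_0^T\exp\Big(-2\tau\int_0^t\Big(\frac{\sigma_1}{\lambda_u}-1\Big)du\Big)\frac{\E[\bX_t^\top\bK\bX_t]}{\E\norm{\bX_t}^2}\,dt .
\end{equation}
In this formula the flow has seed $z_0$, and $T$ is defined by $\tau\int_0^Tdt/\lambda_t=S$.

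\begin{thm}\label{thm:main}
Assume A.1--A.4. There are constants $a,c>0$ such that the following holds for every $D$ and all $p\ge p_0(D)$. The samples can be coupled with a standard Gaussian variable $Z$ so that the seed
\[
z_*=\lambda_0Q_0+\frac{\varsigma Z}{\sqrt p}
\]
has these properties.
\begin{enumerate}[(i)]
\item Along the whole trajectory,
\[
\Prob\Big(\max_{0\le k\le p^D}\dd\big(\mu_k^p,\mu^{z_*}_{k/p}\big)>p^{-c}\Big)\le p^{-c}.
\]
\item Let $\check\mu_k^p$ be the empirical measure of $(-\bx_k,\bxi)$. Then
\[
\sup_{k\ge0}\ \Prob\Big(\min\big\{\dd(\mu_k^p,\mu^{z_*}_{k/p}),\ \dd(\check\mu_k^p,\mu^{z_*}_{k/p})\big\}>p^{-c}\Big)\le p^{-c}.
\]
\item If $\Delta\le0$ or $|Q_0|\ge p^{-1/4}$, then (i) and (ii) hold with the deterministic seed $z_0$, and the failure probability in (i) is at most $p^{-D}$.
\end{enumerate}
\end{thm}
\begin{proof}
Section~\ref{sec:informal} outlines the argument. The formal proof is in Appendix~\ref{app:proof}, and uses Appendices~\ref{app:lambda}--\ref{app:stoch}.
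\end{proof}

\begin{rem}[Uniformity]
The constants do not depend on the distance $|\Delta|$ to the phase transition. The spectrum below $\sigma_1$ may contain any number of further spikes, and $\bx_0$ may be aligned with one of them. We have not optimized the exponent $c$.
\end{rem}

\begin{rem}[Universality]
The flow depends on the law of the data only through $\bS$. Fourth moments enter only through the single number $\varsigma$.
\end{rem}

In the spiked model \eqref{eq:spiked}, the PDE of \citet{demir2025} is the weak form of
\begin{equation}\label{eq:pde}
\partial_t\mu_t=-\tau\,\partial_x\Big[\Big(\omega Q_t\xi+\frac x{\lambda_t}-x\Big)\mu_t\Big]+\frac{\tau^2}2(\omega Q_t^2+1)\,\partial_x^2\mu_t ,
\end{equation}
with $Q_t=Q(\mu_t)$ and $\lambda_t=\lambda(\mu_t)$. By its solution we mean the law of the associated scalar linear diffusion.

\begin{cor}\label{cor:pde}
Assume A.2--A.4, and let $\bS=\bI+\omega\bxi\bxi^\top/p$ with fixed $\omega,\tau>0$. Then Theorem~\ref{thm:main} holds with $\mu_t^z$ replaced by the solution of \eqref{eq:pde} started from $\mu_0^z$. Suppose also that $\mu_0^p\to\mu_0$ in $\mathcal W_2$ and $Q(\mu_0)\ne0$. Then the solution $\mu_t$ started from $\mu_0$ satisfies, for every $D$,
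\[
\max_{k\le p^D}\dd(\mu_k^p,\mu_{k/p})\to0\quad\text{in probability}.
\]
\end{cor}

Convergence in $\mathcal W_2$ follows from the weak convergence and bounded fourth moments used in the proof of \citet{demir2025}. Thus Corollary~\ref{cor:pde} contains their limit theorem. All corollaries are proved in Appendix~\ref{app:cor}.

\section{Consequences}\label{sec:conseq}

\subsection{Steady-state analysis and phase transition}
Define
\begin{equation}\label{eq:steady}
\lambda_\infty=\max(\sigma_1,\lambda_b),\qquad
Q_\infty^2=\frac{\big(2\sigma_1-\tau\langle\sigma^2/(\sigma_1-\sigma)\rangle\big)_+}{2\sigma_1+\tau\langle\sigma\rangle},\qquad Q_\infty\ge0 .
\end{equation}
Let $\mu_\infty^\pm=\frac1p\sum_i\operatorname{Law}(X^i,\xi^i)$, where
\[
\bX\sim\mathcal N\Big(\pm\lambda_\infty Q_\infty\bxi,\ \frac{\tau\lambda_\infty^3}{2\lambda_\infty+\tau\langle\sigma\rangle}\,\bGa(\lambda_\infty\bI-\bPi\bS\bPi)^{-1}\Big).
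\]

\begin{cor}\label{cor:steady}
Assume A.1--A.4. For large $p$ and each $k\ge p^{1+a}$, we have $\min_\pm\dd(\mu_k^p,\mu_\infty^\pm)\le p^{-c}$ with probability at least $1-p^{-c}$. The steady-state overlap $Q_\infty$ is positive exactly when
\[
\tau<\tau_c=\frac{2\sigma_1}{\langle\sigma^2/(\sigma_1-\sigma)\rangle}.
\]
\end{cor}

\paragraph{Example 1} For white noise, $\lambda_b=(1+\sqrt{1+2\tau})/2$ and
\[
Q_\infty^2=\frac{(\omega^2+\omega-\tau/2)_+}{\omega^2+\omega+\tau\omega/2}.
\]
\citet{demir2025} found these values as fixed points of their ODEs. Corollary~\ref{cor:steady} shows that they describe the algorithm itself, from every start.

\paragraph{Example 2} The function $\sigma^2/(\sigma_1-\sigma)$ is convex. Hence, for given $\sigma_1$ and $\langle\sigma\rangle$, white noise maximizes both $\tau_c$ and $Q_\infty$. With $\sigma_1=2$, white noise of unit variance gives $\tau_c=4$. Noise eigenvalues split equally between $1/2$ and $3/2$ give $\tau_c=12/7$.

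\subsection{Cold starts}
For the next result we assume that $\lambda_b$ separates $\sigma_1$ from the other eigenvalues. In the spiked model this holds for all fixed parameters with $\tau<\tau_c$.

\begin{cor}\label{cor:cold}
Assume A.1--A.4, $\sigma_2+1/L\le\lambda_b\le\sigma_1-1/L$, and $|Q_0|\le L/\sqrt p$. Put
\[
\alpha=\tau\Big(\frac{\sigma_1}{\lambda_b}-1\Big),\qquad t_p=\frac{\log p}{2\alpha},\qquad W=\sqrt p\,\lambda_0Q_0+\varsigma Z .
\]
Let $Q^\circ_t$ be the deterministic curve $Q^z_t$ with $z=p^{-1/2}$. Then $\varsigma\asymp1$ and, for every $D$,
\[
\max_{k\le p^D}\Big|Q_k-\sgn(W)\,Q^\circ_{(k/p+\alpha^{-1}\log|W|)_+}\Big|\to0\quad\text{in probability}.
\]
Moreover, $Q^\circ_{t_p-u}\le Ce^{-\alpha u}$ for $0\le u\le t_p$, and $|Q^\circ_{t_p+u}-Q_\infty|\le Cu^{-1/3}$ for $u\ge1$.
\end{cor}

Learning therefore occurs within $\mathcal O(p)$ steps of $\frac p\alpha(\frac12\log p-\log|W|)$. This is true even when $Q_0=0$ exactly. Since $W$ is a nondegenerate Gaussian variable, the random seed in Theorem~\ref{thm:main} cannot be dropped.

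\subsection{Comparison with Oja's algorithm}
The algorithm of \citet{oja1982} rescales $\bx_k+\frac\tau p\by_k\by_k^\top\bx_k$ to norm $\sqrt p$ at each step, so that $\lambda_k=1$.

\begin{thm}\label{thm:oja}
Theorem~\ref{thm:main} and Corollary~\ref{cor:cold} hold for Oja's algorithm, with the following changes.
\begin{itemize}
\item Rescale $\bX_0$ to norm $\sqrt p$, and put $\theta_t=(1+\tau\langle\sigma\rangle/2)R_t$.
\item Replace $\bS/\lambda_t-\bI$ in \eqref{eq:flow} by $\bS-\theta_t\bI$, and $\sigma_1/\lambda_u-1$ in \eqref{eq:varsigma} by $\sigma_1-\theta_u$.
\item Define $\lambda_b>\sigma_2$, $\alpha$ and $Q_\infty$ by
\[
\tau\Big\langle\frac{\sigma^2}{\lambda_b-\sigma}\Big\rangle=2,\qquad \alpha=\tau(\sigma_1-\lambda_b),\qquad
Q_\infty^2=\frac{\big(2-\tau\langle\sigma^2/(\sigma_1-\sigma)\rangle\big)_+}{2+\tau\langle\sigma\rangle}.
\]
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:oja}. For white noise, $\alpha=\tau(\omega-\tau/2)$ and $Q_\infty^2=(\omega-\tau/2)_+/(\omega(1+\tau/2))$. These are the constants of \citet{dey2026}.

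\citet[Remark 3]{demir2025} expected the search phase of INO-PCA to match that of Oja's algorithm with a rescaled learning rate. Our formulas confirm this for the escape rate $\alpha$. The matching learning rate is $\tau/\lambda_b$, with $\lambda_b$ as in \eqref{eq:lb}.

\section{Informal derivation of the main theoretical results}\label{sec:informal}

This section is a guide to the appendices and is not part of the proof.

Up to a deterministic factor, INO-PCA is the linear recursion $\bv_{k+1}=(\bI+\eta_k\by_k\by_k^\top)\bv_k$ with $\eta_k\approx\tau/(p\lambda_k)$. This is the product form familiar from analyses of Oja's algorithm \citep{jain2016}. In the time $s=\sum_k\eta_k$, the energy in direction $\be_i$ grows at rate $2\sigma_i$. Sampling noise adds new energy to that direction in proportion to $\sigma_i$. Equations of this kind, and diffusions like \eqref{eq:flow}, are used for stochastic gradient descent by \citet{collins2024}.

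The energy equations resemble the house-of-cards model of selection and mutation \citep{kingman1978,cloez2022}, and recovery of $\bxi$ corresponds to condensation. Relative entropy is a classical Lyapunov function for such models \citep{hofbauer1985}. Here the mutation rate depends on the evolving norm. We find a correction to the entropy that gives an exact dissipation identity.

The main step is a stability estimate. The norm feedback destroys monotonicity in the original variables. Monotonicity reappears in coordinates indexed by the zeros of a Stieltjes transform of the spectrum. In these coordinates only the initial condition can contribute with the wrong sign, and its contribution is integrable in time. Consequently, relative errors add up and do not compound.

The eigengap makes the noise in the directions $\be_2,\dots,\be_p$ self-averaging. The noise in direction $\be_1$ is a scalar martingale, which we embed in a Brownian motion to obtain $Z$. That noise near an unstable equilibrium acts as a Gaussian initial condition is classical in fixed dimension \citep[see][]{bakhtin2011}, and it is also the mechanism in \citet{dey2026}. These steps cover times up to order $p^a$. By then the flow is near equilibrium, and we restart the argument.

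\section{Conclusion}
One mean-field flow with one Gaussian seed describes INO-PCA and Oja's algorithm through the search phase, the learning phase and the steady state. The description holds for general noise spectra and non-Gaussian data. We have not determined the optimal error exponent, the behavior without an eigengap, or the time scale on which the sign of the estimate is lost.

\appendix

\section{Boundedness of $\lambda_k$}\label{app:lambda}

We write $\E_j$ for expectation given the past before $\by_j$ is drawn, and call a quantity with index $j$ \emph{predictable} if that past determines it. We use the Burkholder--Rosenthal inequality \citep{pinelis1994}. For martingale differences $d_j$ in a Euclidean space and $q\ge2$, it states that
\begin{equation}\label{eq:BR}
\E\max_k\Big\lVert\sum_{j<k}d_j\Big\rVert^q\le C_q\Big[\E\Big(\sum_j\E_j\norm{d_j}^2\Big)^{q/2}+\sum_j\E\norm{d_j}^q\Big],
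\end{equation}
where $C_q$ depends only on $q$. Put $\rho=1-\tau/p$ and $\eta=\tau/(p-\tau)$.

\begin{lem}\label{lem:lambda}
There is a constant $L'$ such that, uniformly in $k\ge0$, $\lambda_k\in[1/L',L']$ w.o.p.
\end{lem}
\begin{proof}
With $b_k=(\by_k^\top\bx_k)^2/\norm{\bx_k}^2$, the update gives
\[
\lambda_{k+1}^2=\rho^2\big[\lambda_k^2+(2\eta\lambda_k+\eta^2\norm{\by_k}^2)b_k\big].
\]
Thus $\lambda_k\ge\rho^p\lambda_0$ for $k\le p$, and $\lambda_k^2\ge\rho^{2p}\sum_{j=k-p}^{k-1}\eta^2\norm{\by_j}^2b_j$ for $k>p$. By A.2, A.3 and Cauchy--Schwarz,
\[
\E_j[\norm{\by_j}^2b_j]\ge\sigma_p\tr\bS-C\sqrt p\ge cp .
\]
Each summand has conditional $L^q$ norm $\mathcal O(1/p)$. By \eqref{eq:BR}, the sum is within $\mathcal O(p^{-1/2})$ of the sum of its conditional means, in every $L^q$. This gives the lower bound.

For the upper bound, let $\Lambda_k=\max(\lambda_k,1)$. Then $\Lambda_{k+1}\le\rho\Lambda_k+1-\rho+(\eta+\eta^2\norm{\by_k}^2/2)b_k$, so
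\[
\Lambda_k\le\Lambda_0+\sum_{j<k}\rho^{k-1-j}(\eta+\eta^2\norm{\by_j}^2/2)b_j .
\]
The conditional means of the terms sum to at most $C$. The remainder is again $\mathcal O(p^{-1/2})$ in every $L^q$, uniformly in $k$.
\end{proof}

\section{Analysis of the limiting flow}\label{app:flow}

\subsection{The moment equations}
Put $h=\tau\langle\sigma\rangle/2$, $\pi_1=0$, and $\pi_i=\sigma_i/\sum_{j\ge2}\sigma_j$ for $i\ge2$. Along \eqref{eq:flow}, let
\[
s=\tau\int_0^t\frac{du}{\lambda_u},\qquad U=e^{\tau t},\qquad M_i=U^2\,\E(\be_i^\top\bX_t)^2/p .
\]
Define the following functions of $(M,U)$:
\[
N=\sum_iM_i,\quad A=\sum_i\sigma_iM_i,\quad R=\frac AN,\quad\lambda=\frac{\sqrt N}U,\quad J=\frac{2hA}\lambda,\quad\theta=R\Big(1+\frac h\lambda\Big).
\]
With a prime denoting $d/ds$, It\^o's formula gives
\begin{equation}\label{eq:ode}
M_i'=2\sigma_iM_i+\pi_iJ,\qquad U'=\sqrt N .
\end{equation}
It follows that $N'=2\theta N$ and $\lambda'=\lambda(\theta-\lambda)=R(\lambda+h)-\lambda^2$.

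Call a solution \emph{admissible} if all $M_i(0)\ge0$ and $\lambda(0)$ lies in a fixed compact subset of $(0,\infty)$. Constants in this appendix may depend on that subset. Since $R\in[1/L,L]$, the function $\lambda$ stays in a fixed compact subset of $(0,\infty)$. Hence the solution is global and unique, and $J\asymp A\asymp N$. The system is autonomous and invariant under $(M,U)\mapsto(b^2M,bU)$, so we may restart and rescale solutions.

Write $M_i=F_i+G_i$, where
\begin{equation}\label{eq:FG}
F_i(s)=M_i(0)e^{2\sigma_is},\qquad G_i(s)=\pi_i\int_0^se^{2\sigma_i(s-r)}J(r)\,dr,\qquad \bar G=\sum_iG_i .
\end{equation}
Since $\theta$ is bounded,
\begin{equation}\label{eq:floor}
G_i(s)\ge c\,\pi_iN(s)\qquad(s\ge1).
\end{equation}
The solution of \eqref{eq:ode} determines the coefficients of the linear equation \eqref{eq:flow}. The vector $U\bX_t/\sqrt p$ is Gaussian, with mean and covariance
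\begin{equation}\label{eq:mG}
\bmm^z(s)=e^{s\bS}\big(\bPi\bx_0/\sqrt p+z\be_1\big),\qquad \bG^z(s)=\sum_iG_i(s)\be_i\be_i^\top .
\end{equation}

Let $g(\kappa)=\sum_{i\ge2}\pi_i/(\kappa-\sigma_i)$. This function has one simple zero $\gamma_j$ between any two consecutive distinct values among $\sigma_2,\dots,\sigma_p$, and no other zeros. Partial fractions give
\begin{equation}\label{eq:pf}
\frac1{g(\kappa)}=\kappa-\bar\sigma-\sum_j\frac{\beta_j}{\kappa-\gamma_j},\qquad\bar\sigma=\sum_i\pi_i\sigma_i,\qquad\beta_j=-\frac1{g'(\gamma_j)}>0 .
\end{equation}
The left side vanishes at $\kappa=\sigma_i$ for $i\ge2$. For a vector $m$ with $m_1=0$, define $H_j(m)=\sum_{i\ge2}m_i/(\sigma_i-\gamma_j)$. Then $H_j(\pi)=0$ and
\begin{equation}\label{eq:AH}
\sum_i\sigma_im_i=\bar\sigma\sum_im_i+\sum_j\beta_jH_j(m).
\end{equation}
Moreover, if $m_i'=2\sigma_im_i+\pi_if$ for any function $f$, then
\begin{equation}\label{eq:H}
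H_j(m)'=2\gamma_jH_j(m)+2\sum_im_i .
\end{equation}
In particular $H_j(G)\ge0$, and
\begin{equation}\label{eq:volterra}
\sum_i\sigma_iG_i(s)=\bar\sigma\bar G(s)+2\sum_j\beta_j\int_0^se^{2\gamma_j(s-r)}\bar G(r)\,dr .
\end{equation}
This identity remains true if $J$ in \eqref{eq:FG} is replaced by any signed function.

\subsection{Stability for all times}

\begin{lem}\label{lem:stab}
Let $(M,U)$ be admissible. Let $(\hat M,\hat U)$ have the same initial value and satisfy, on $[0,s]$,
\begin{equation}\label{eq:pert}
\hat M_i'=2\sigma_i\hat M_i+(1+\nu_1)\pi_iJ(\hat M,\hat U),\qquad\hat U'=(1+\nu_2)\sqrt{N(\hat M)},
\end{equation}
where $\nu_1,\nu_2$ are measurable functions bounded in absolute value by $1/2$. Suppose that $\lambda(\hat M,\hat U)$ stays in a fixed compact subset of $(0,\infty)$. Then, at time $s$,
\[
\Big|\log\frac{\hat N}N\Big|+\Big|\log\frac{\hat A}A\Big|+\Big|\log\frac{\hat U}U\Big|\le C\int_0^s(|\nu_1|+|\nu_2|)\,dr .
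\]
\end{lem}

\begin{proof}
Let $(\delta M,\delta U)$ solve the linearization of \eqref{eq:ode} along any admissible solution, with $|\delta M_i(0)|\le\pi_iN(0)$ and $|\delta U(0)|\le U(0)$. We claim that
\begin{equation}\label{eq:lin}
|\delta N|/N+|\delta A|/A+|\delta U|/U\le C\qquad\text{at all times}.
\end{equation}
This suffices. Indeed, run \eqref{eq:ode} from $(\hat M(r),\hat U(r))$ for time $s-r$, and evaluate $\log N$, $\log A$ or $\log U$ at the end. The derivative of the result in $r$ is the linear response to the perturbation $(\nu_1\pi J,\nu_2\sqrt N)$. By \eqref{eq:lin}, it is bounded by $C(|\nu_1|+|\nu_2|)$. Integrating over $r\in[0,s]$ gives the lemma.

\paragraph{An invariant cone.}
Let $\mathcal K$ consist of the perturbations with $\delta M_1=0$, $\delta N\ge0$, $\delta U\ge0$, and $H_j(\delta M)\ge0$ for all $j$. Linearizing $N'=2A(1+hU/\sqrt N)$ and $U'=\sqrt N$ gives
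\[
\delta N'=2\Big(1+\frac h\lambda\Big)\delta A+\frac{2hA}{\sqrt N}\,\delta U-\frac{hR}\lambda\,\delta N,\qquad\delta U'=\frac{\delta N}{2\sqrt N}.
\]
When $\delta M_1=0$, equations \eqref{eq:AH} and \eqref{eq:H} close this into a linear system for $(\delta N,\delta U,(H_j(\delta M))_j)$. All its off-diagonal coefficients are nonnegative. Therefore the linearized flow preserves $\mathcal K$.

\paragraph{An integrable remainder.}
For $u\ge r$, put
\[
b_r(u)=\frac1{N(u)}\sum_iM_i(r)e^{2\sigma_i(u-r)}\mathbf 1\{R(u)>2\sigma_i\}.
\]
We show that $\int_r^\infty b_r(u)\,du\le3L$. Split the eigenvalues into blocks $[\kappa,3\kappa/2)$, with $\kappa=(3/2)^n/L$ and $n\ge0$. A block contributes only after the first time $u_\kappa\ge r$ at which $R\ge2\kappa$. For $u\ge u_\kappa$, Jensen's inequality gives
\[
N(u)\ge\sum_iM_i(u_\kappa)e^{2\sigma_i(u-u_\kappa)}\ge N(u_\kappa)e^{4\kappa(u-u_\kappa)}.
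\]
The block's part of the sum defining $b_r(u)$ is at most $N(u_\kappa)e^{3\kappa(u-u_\kappa)}$. So the block contributes at most $1/\kappa$ to the integral. Summing over blocks gives $3L$.

\paragraph{The adjoint equation.}
Fix a terminal time $s\ge1$. Let $\varphi_i(r)$ and $\psi(r)$ be the derivatives of $\log N(s)$ with respect to $M_i(r)$ and $U(r)$, and let $\bar\varphi=\sum_i\pi_i\varphi_i$. The functional $(\varphi,\psi)$ is nonnegative on $\mathcal K$. This cone contains $(0,1)$, $(\pi,0)$ and $(G-\bar G\pi,0)$. Hence
\begin{equation}\label{eq:signs}
\psi\ge0,\qquad\bar\varphi\ge0,\qquad\sum_i\varphi_iG_i\ge\bar G\bar\varphi .
\end{equation}
Scale invariance gives
\begin{equation}\label{eq:euler}
\sum_i\varphi_iM_i+\tfrac12\psi U=1 .
\end{equation}
The adjoint equation for $\varphi_i$ is
\[
-\varphi_i'=2\sigma_i\varphi_i+\frac h\lambda(2\sigma_i-R)\bar\varphi+\frac\psi{2\sqrt N},\qquad\varphi_i(s)=\frac1{N(s)}.
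\]
Its source terms can be negative only when $R>2\sigma_i$. The negative parts $\varphi_i^-$ therefore satisfy
\begin{equation}\label{eq:neg}
\varphi_i^-(r)\le C\int_r^se^{2\sigma_i(u-r)}\bar\varphi(u)\mathbf 1\{R(u)>2\sigma_i\}\,du .
\end{equation}
For $1\le r\le s$, equations \eqref{eq:floor} and \eqref{eq:signs}--\eqref{eq:neg} give
\[
c\,(N\bar\varphi)(r)\le1+\sum_iF_i(r)\varphi_i^-(r)\le1+C\int_r^s(N\bar\varphi)(u)\,b_0(u)\,du .
\]
Since $\int_0^\infty b_0\le3L$, Gr\"onwall's inequality gives $N\bar\varphi\le C$ on $[1,s]$. Now \eqref{eq:neg} gives $\sum_iM_i(1)\varphi_i^-(1)\le C\int_1^\infty b_1\le C$. By \eqref{eq:euler},
\begin{equation}\label{eq:adj}
\sum_iM_i(1)|\varphi_i(1)|+U(1)\psi(1)\le C .
\end{equation}

\paragraph{Proof of \eqref{eq:lin}.}
On $[0,1]$, Gr\"onwall's inequality for $\sum_i|\delta M_i|/N+|\delta U|/U$ gives \eqref{eq:lin} and $|\delta J|\le CJ$. Hence $|\delta M_i(1)|\le C\pi_iN(1)\le CM_i(1)$. By \eqref{eq:adj}, $|\delta N|\le CN$ at all times. Integrating $\delta U'$ gives $|\delta U|\le CU$.

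It remains to bound $\delta A$. By \eqref{eq:floor}, $|\delta F_i|\le CM_i$ from time $1$ on, so $\sum_i|\delta F_i|\le CN$ at all times. From time $1$ on, this gives $|\delta\bar G|\le CN\le C\bar G$. Before time $1$, the bound $|\delta\bar G|\le C\bar G$ follows from $|\delta J|\le CJ$. The kernel in \eqref{eq:volterra} is positive, so $|\sum_i\sigma_i\delta G_i|\le C\sum_i\sigma_iG_i$. Thus $|\delta A|\le CA$.
\end{proof}

\subsection{Growth and relaxation}
Let $w_i=M_i/N$. For $\kappa>\sigma_2$, put
\[
q(\kappa)=1-\frac{h\kappa\,g(\kappa)}{\kappa+h}=\frac{2\kappa-\tau\langle\sigma^2/(\kappa-\sigma)\rangle}{2\kappa+2h}.
\]
Then $q(\lambda_b)=0$, $q(\lambda_\infty)=Q_\infty^2$, and $q(\kappa)\ge(\kappa-\lambda_b)/(\kappa+h)$ for $\kappa\ge\lambda_b$. By \eqref{eq:lb}, $\lambda_b\asymp1$. For $\lambda_*\in\{\lambda_b,\lambda_\infty\}$, define the probability vector
\[
w_1^*=q(\lambda_*),\qquad w_i^*=\frac{\iota_*\pi_i}{\lambda_*-\sigma_i}\quad(i\ge2),\qquad\text{where }\ \iota_*=\frac{h\lambda_*}{\lambda_*+h}.
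\]
Let $E_*=|\lambda-\lambda_*|+\sum_i|w_i-w_i^*|$, and write $E_b$ and $E_\infty$ for the two choices of $\lambda_*$.

\begin{lem}\label{lem:relax}
There is a constant $\Delta_0>0$ such that every admissible solution has the following properties, for $0\le r\le s$.
\begin{enumerate}[(a)]
\item If $\Delta\ge0$, then $N(s)\le C(1+s-r)e^{2\sigma_1(s-r)}N(r)$. If also $w_1(0)>0$, then $E_\infty(s)\le Cs^{-1/2}\log(s/w_1(0))$ for $s\ge2$.
\item If $\Delta\le\Delta_0$, then $E_\infty(s)\le C(s^{-1/2}+\Delta_+^{1/4})$ and $N(s)\ge(2+s-r)^{-C}e^{2\sigma_\circ(s-r)}N(r)$. Here $\sigma_\circ=\sigma_1$ if $\Delta\le0$, and $\sigma_\circ=(\sigma_1+\sigma_2)/2$ otherwise.
\item If $M_1=0$ and $\lambda_b\ge\sigma_2+1/L$, then $E_b(s)\le Ce^{-cs}$.
\end{enumerate}
\end{lem}

\begin{proof}
By restarting and rescaling, we may take $r=0$ and $N(0)=1$.

\paragraph{The growth bound in (a).}
Fix $\kappa\in(\sigma_1,\sigma_1+1]$ and $\Lambda>\max(1,\kappa^2U(0)^2)$. Suppose that $N(u)$ first reaches $\Lambda e^{2\kappa u}$ at time $u$. At that time $\theta\ge\kappa$. Also $U\le U(0)+\sqrt\Lambda(e^{\kappa u}-1)/\kappa\le\sqrt N/\kappa$, so $\lambda\ge\kappa$. Hence $R=\theta\lambda/(\lambda+h)\ge\kappa^2/(\kappa+h)$. On the other hand, \eqref{eq:volterra} and \eqref{eq:pf} give
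\[
R\le\frac{\sigma_1}\Lambda+\bar\sigma+\sum_j\frac{\beta_j}{\kappa-\gamma_j}=\frac{\sigma_1}\Lambda+\kappa-\frac1{g(\kappa)}.
\]
Together these imply $\sigma_1/\Lambda\ge q(\kappa)/g(\kappa)\ge c(\kappa-\sigma_1)$. So the barrier is never reached if $\Lambda=C/(\kappa-\sigma_1)$ with $C$ large. Now take $\kappa=\sigma_1+1/(1+s)$.

\paragraph{A dissipation identity.}
Let $\iota=hR/\lambda$, so that $w_i'=2(\sigma_i-\theta)w_i+2\iota\pi_i$. Define
\[
V=\sum_iw_i^*\log\frac{w_i^*}{w_i}+\frac2{\lambda_*+h}\Big(\lambda-\lambda_*-\lambda_*\log\frac\lambda{\lambda_*}\Big),
\]
\[
\ell=\frac{\lambda+h}{\lambda_*+h},\qquad r_i=\frac{w_i}{w_i^*},\qquad\mathcal D=\sum_{i\ge2}\pi_i\frac{(\ell r_i-1)^2}{r_i}.
\]
Since $(\lambda_*-\sigma_1)w_1^*=0$, we have $\sum_i\sigma_iw_i^*=\lambda_*-\iota_*=\lambda_*^2/(\lambda_*+h)$. Differentiation gives
\[
\frac{V'}2=\theta-\frac{\lambda_*^2}{\lambda_*+h}-\iota\sum_{i\ge2}\frac{\pi_i}{r_i}+(\ell-1)(\theta-\lambda).
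\]
We substitute the four identities
\begin{align*}
\sum_{i\ge2}\frac{\pi_i}{r_i}&=\mathcal D+2\ell-\ell^2\sum_{i\ge2}\pi_ir_i,&\iota\ell&=\frac{\theta\iota_*}{\lambda_*},\\
\iota_*\sum_{i\ge2}\pi_ir_i&=\lambda_*-R-(\lambda_*-\sigma_1)w_1,&R\ell&=\frac{\theta\lambda}{\lambda_*+h}.
\end{align*}
The result is
\begin{equation}\label{eq:diss}
-\frac{V'}2=\frac{(\lambda-\lambda_*)^2+(\lambda/\lambda_*)(\theta-\lambda_*)^2}{\lambda_*+h}+\iota\mathcal D+\frac{\theta\ell}{\lambda_*}(\lambda_*-\sigma_1)w_1 .
\end{equation}

Suppose that $\lambda_*-\sigma_2\ge1/(2L)$, as it will be in each use below. Then $w_i^*\asymp\pi_i$ for $i\ge2$. Cauchy--Schwarz gives
\[
\sum_{i\ge2}|\ell w_i-w_i^*|\le C\Big(\mathcal D\sum_{i\ge2}\pi_ir_i\Big)^{1/2}\le C\sqrt{\mathcal D}.
\]
Both $w$ and $w^*$ sum to one, so $E_*^2\le C(\mathcal D+(\lambda-\lambda_*)^2)$. Therefore
\begin{equation}\label{eq:Vineq}
V'\le-cE_*^2+C(\sigma_1-\lambda_*)_+w_1,\qquad cE_*^2\le V\le C\Big(1+\log\max_{i:\,w_i^*>0}\frac{w_i^*}{w_i}\Big)E_* .
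\end{equation}
The lower bound on $V$ uses Pinsker's inequality. The upper bound uses $\log x\le(1+\log x)(1-1/x)$ for $x\ge1$. By \eqref{eq:floor}, $w_i^*/w_i\le C$ for $i\ge2$ from time $1$ on.

\paragraph{Relaxation in (a).}
Take $\lambda_*=\sigma_1$. The growth bound gives $w_1(u)\ge cw_1(0)/(1+u)$. Thus $V'\le-cV^2/\log^2(s/w_1(0))$ on $[1,s]$. Integrating gives $V(s)\le C\log^2(s/w_1(0))/s$, as required.

\paragraph{Proof of (b).}
Take $\lambda_*=\lambda_b$ and $\Delta_0\le1/(2L)$. From time $1$ on, $V\le C$ and $V'\le-cV^2+C\Delta_+$. Hence $V(s)\le C(1/s+\sqrt{\Delta_+})$. The two equilibria are within $C\Delta_+$ of each other, so the bound on $E_\infty$ follows.

For $u\ge1$, integrating \eqref{eq:Vineq} gives $\int_u^{2u}E_b^2\le C(1/u+\Delta_+u)$. Hence $\int_u^{2u}E_b\le C(1+\sqrt{\Delta_+}\,u)$. Summing over dyadic intervals gives $\int_0^sE_b\le C\log(2+s)+C\sqrt{\Delta_+}\,s$. Since $N=\lambda^2U^2$ and $(\log U)'=\lambda$,
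\[
\log N(s)\ge2\big(\sigma_1-\Delta_+-C\sqrt{\Delta_+}\big)s-C\log(2+s).
\]
This proves (b) for small $\Delta_0$.

\paragraph{Proof of (c).}
Take $\lambda_*=\lambda_b$, so that $w_1=w_1^*=0$. The entropy part of $V$ equals $\sum_{i\ge2}w_i^*(r_i-1-\log r_i)$, which is at most $\sum_{i\ge2}w_i^*(r_i-1)^2/r_i$. Hence $V\le C(\mathcal D+(\lambda-\lambda_*)^2)$. By \eqref{eq:diss}, $V'\le-cV$. Since $V(1)\le C$, the claim follows.
\end{proof}

Finally, consider two Gaussian vectors with means $\bmm,\bmm'$ and covariances $\bC,\bC'$, whose expected squared norms are of order $p$. Coupling them coordinate by coordinate shows that the associated measures on $\R^2$ are within
\begin{equation}\label{eq:gauss}
C\big(\norm{\bmm-\bmm'}^2/p+\norm{\bC-\bC'}_{\tr}/p\big)^{1/2}
\end{equation}
in the distance $\dd$. For $\lambda_*=\lambda_\infty$, the covariance defining $\mu_\infty^\pm$ equals $p\lambda_\infty^2\sum_{i\ge2}w_i^*\be_i\be_i^\top$. So \eqref{eq:mG} gives
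\begin{equation}\label{eq:tosteady}
\dd(\mu_t^z,\mu_\infty^{\sgn z})\le C\big(E_\infty(s)+e^{2\sigma_2s}/N(s)\big)^{1/2},
\end{equation}
with either sign when $z=0$.

\section{Stochastic estimates}\label{app:stoch}

Put $\eps=p^{-1/(8L^2)}$. We write $X\lesssim Y$ if $X\le S^CY$ for a constant $C$ independent of $a$. Only finitely many such constants occur. We choose $a$ last, so small that each of these factors $S^C$ is at most $\eps^{-1/100}$.

\begin{lem}\label{lem:mart}
Let $d_j$ be martingale differences in a Euclidean space. Suppose that $\E_j\norm{d_j}^q\le C_qb_j^q$ for all $q\ge2$, with $b_j$ predictable. Then w.o.p., either $\sum_jb_j^2>e^p$ or
\[
\max_k\Big\lVert\sum_{j<k}d_j\Big\rVert\lesssim\Big(\sum_jb_j^2\Big)^{1/2}+e^{-p}.
\]
\end{lem}
\begin{proof}
For each power of two $\Lambda\in[e^{-2p},2e^p]$, keep only the terms with $\sum_{l\le j}b_l^2\le\Lambda$. By \eqref{eq:BR}, the maximum of the resulting martingale has $q$-th moment at most $C_q'\Lambda^{q/2}$. So it is at most $S\sqrt\Lambda$ w.o.p. Take a union bound over the $\mathcal O(p)$ values of $\Lambda$.
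\end{proof}
In the applications below, all relevant scales lie between $p^{-C}e^{-CS}$ and $p^Ce^{CS}$. The cutoffs $e^{\pm p}$ therefore play no role.

\subsection{Decomposition of the iterate}
We set all martingale increments to zero once $\lambda_k$ leaves the interval of Lemma~\ref{lem:lambda}. W.o.p.\ this does not happen before step $p^2$. Put
\[
\bv_k=\rho^{-k}\bx_k/\sqrt p,\qquad\eta_k=\eta/\lambda_k\asymp1/p,\qquad s_k=\sum_{j<k}\eta_j .
\]
Then \eqref{eq:update} becomes
\[
\bv_{k+1}=(\bI+\eta_k\by_k\by_k^\top)\bv_k=(\bI+\eta_k\bS)\bv_k+\bze_k,\qquad\bze_k=\eta_k(\by_k\by_k^\top-\bS)\bv_k .
\]
The interval $[0,S]$ contains $\mathcal O(Sp)$ of the times $s_k$. For $s\in[s_k,s_{k+1})$, set
\[
\tilde\bv=\bv_k,\qquad\tilde\lambda=\lambda_k,\qquad\tilde N=\norm{\bv_k}^2,\qquad\tilde A=\bv_k^\top\bS\bv_k,\qquad\tilde J=2h\tilde A/\tilde\lambda .
\]
The function $\tilde N$ is nondecreasing. Since $\norm{\bv_k}=\rho^{-k}\lambda_k$, it satisfies
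\begin{equation}\label{eq:crude}
\tilde N(s)\le\tilde N(s+1)\le C\tilde N(s).
\end{equation}

Let $\bP_k=\prod_{j<k}(\bI+\eta_j\bS)$. For $s\in[s_k,s_{k+1}]$ with $s\le S$, we have $\norm{e^{s\bS}\bP_k^{-1}-\bI}\le CS/p$. Solving the recursion gives
\begin{equation}\label{eq:decomp}
\big\lVert\tilde\bv(s)-e^{s\bS}\bPi\bv_0-e^{\sigma_1s}\tilde z(s)\be_1-\bn(s)\big\rVert\le\frac{CS}p\sqrt{\tilde N(s)},
\end{equation}
where
\[
\tilde z(s)=z_0+\sum_{j:\,s_{j+1}\le s}\be_1^\top\bP_{j+1}^{-1}\bze_j,\qquad\bn(s)=\sum_j\bu_j,
\]
\[
\bu_j=\bPhi_j\bze_j,\qquad\bPhi_j=\mathbf 1\{s_{j+1}\le s\}\,e^{s\bS}\bP_{j+1}^{-1}\bPi .
\]
For fixed $s$, the matrices $\bPhi_j$ are predictable. Define
\[
\bC_j=\eta_j^2(\bv_j^\top\bS\bv_j)\,\bPhi_j\bS\bPhi_j,\qquad\bC=\sum_j\bC_j,\qquad\Theta(s)=\frac1p\sup_{r\le s}e^{2\sigma_2(s-r)}\tilde N(r).
\]
Then $\norm{\bC_j}\le C\Theta/p$ and $\tr\bC_j\le C\Theta$. For a predictable vector $\ba$ and a predictable symmetric matrix $\bB$ of bounded norm,
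\begin{gather}
\E_j|\ba^\top\bu_j|^q\le C_q(\ba^\top\bC_j\ba)^{q/2},\qquad\E_j\norm{\bu_j}^q\le C_q(\tr\bC_j)^{q/2},\label{eq:mom}\\
\big|\E_j[\bu_j^\top\bB\bu_j]-\tr(\bB\bC_j)\big|\le C(\norm{\bC_j}\tr\bC_j)^{1/2}.\label{eq:cov}
\end{gather}
The bounds \eqref{eq:mom} follow from A.1, A.2, and the inequalities of H\"older and Minkowski. The difference in \eqref{eq:cov} equals
\[
\eta_j^2\Big[\Cov_j\big((\by_j^\top\bv_j)^2,\ \by_j^\top\bPhi_j\bB\bPhi_j\by_j\big)-\bv_j^\top\bS\bPhi_j\bB\bPhi_j\bS\bv_j\Big].
\]
By A.2 and A.3, its absolute value is at most $C\eta_j^2\norm{\bv_j}^2\norm{\bPhi_j}\norm{\bPhi_j}_F$. This proves \eqref{eq:cov}.

Define $\hat G_i$ by \eqref{eq:FG} with $\tilde J$ in place of $J$, and put $\hat\bG=\sum_i\hat G_i\be_i\be_i^\top$. For $i\ge2$ we have $\eta_j\sigma_i=(2h\pi_i/\lambda_j)(1+\mathcal O(1/p))$. So $\bC$ is a Riemann sum for $\hat\bG$, and
\begin{equation}\label{eq:riemann}
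\bC\preceq(1+CS/p)\hat\bG,\qquad\norm{\bC-\hat\bG}_{\tr}\le\frac{CS}p(\tr\hat\bG+\tilde N).
\end{equation}
Finally, put $\hat U(s)=1+\int_0^s\sqrt{\tilde N}\,dr$. Since $\eta_k\norm{\bv_k}=\rho^{-k-1}-\rho^{-k}$, we have $\hat U(s_k)=\rho^{-k}$.

\subsection{Quadratic statistics}
The quality of a seed $z$ on $[0,s']$ is measured by
\[
\delta(z,s')=\sup_{s\le s'}\bigg(\frac{\Theta(s)+e^{2\sigma_1s}(\tilde z(s)-z)^2}{\tilde N(s)}\bigg)^{1/2}\ \ge\ p^{-1/2}.
\]
A superscript $z$ refers to the solution of \eqref{eq:ode} for the flow with seed $z$.

\begin{lem}\label{lem:track}
W.o.p.\ the following holds for all $s'\le S$ and all $z$ with $\delta=\delta(z,s')\le2\eps$. On $(0,s']$, the ratios
\[
\tilde N/N^z,\qquad\tilde A/A^z,\qquad\tilde\lambda/\lambda^z,\qquad\hat U/U^z,\qquad\hat G_i/G_i^z\quad(i\ge2)
\]
are $1+\mathcal O(S^C\delta)$, and
\[
\big|\tilde\bv^\top\bK\tilde\bv-(\bmm^z)^\top\bK\bmm^z-\tr(\bK\bG^z)\big|\lesssim\delta\tilde N .
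\]
\end{lem}

\begin{proof}
Fix $s\in p^{-2}\mathbb Z\cap[0,S]$ and $\bB\in\{\bI,\bS,\bK\}$. By A.2, $\norm{\bK}\le C$. Let $\bn_j=\sum_{l<j}\bu_l$. Lemma~\ref{lem:mart} and \eqref{eq:mom} give, w.o.p.,
\[
\max_j\norm{\bn_j}\lesssim\sqrt{\tr\bC},\qquad|\ba^\top\bn|\lesssim\norm{\ba}\sqrt\Theta\quad\text{for }\ba\in\{\bB e^{s\bS}\bPi\bv_0,\ \bB\be_1\}.
\]
Hence $|(\bmm^z)^\top\bB\bn|\lesssim\norm{\bmm^z}\sqrt\Theta$ for all $z$ simultaneously. Next,
\begin{align*}
\bn^\top\bB\bn-\tr(\bB\bC)={}&2\sum_j\bn_j^\top\bB\bu_j+\sum_j\big(\bu_j^\top\bB\bu_j-\E_j[\bu_j^\top\bB\bu_j]\big)\\
&+\sum_j\big(\E_j[\bu_j^\top\bB\bu_j]-\tr(\bB\bC_j)\big).
\end{align*}
Apply Lemma~\ref{lem:mart} to the first two sums, with $b_j=\norm{\bn_j}\norm{\bC_j}^{1/2}$ and $b_j=\tr\bC_j$ respectively. Apply \eqref{eq:cov} and Cauchy--Schwarz to the third. Each sum is $\lesssim\sqrt{\Theta\tr\bC}$ in absolute value.

Let $\hat M_i=(\be_i^\top\bmm^z)^2+\hat G_i$ and $\hat N=\sum_i\hat M_i$. Combining these bounds with \eqref{eq:decomp} and \eqref{eq:riemann}, we get
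\begin{equation}\label{eq:quad}
\big|\tilde\bv^\top\bB\tilde\bv-(\bmm^z)^\top\bB\bmm^z-\tr(\bB\hat\bG)\big|\lesssim\delta(\tilde N+\hat N).
\end{equation}
Take a union bound over the grid. Each nonempty set $[s_k,s_{k+1})\cap[0,S]$ contains a grid point. Across such a set, the left side of \eqref{eq:quad} changes by $\mathcal O((\tilde N+\hat N)/p)$, and the quotient defining $\delta$ changes by a bounded factor. So \eqref{eq:quad} holds for all $s\le s'$.

The choices $\bB=\bI$ and $\bB=\bS$ show that $\hat N/\tilde N$ and $A(\hat M)/\tilde A$ are $1+\mathcal O(S^C\delta)$. Also, $\tilde\lambda=(1+\mathcal O(1/p))\sqrt{\tilde N}/\hat U$. Thus $(\hat M,\hat U)$ satisfies \eqref{eq:pert} with $|\nu_1|+|\nu_2|\lesssim\delta$, and $\lambda(\hat M,\hat U)\asymp1$. Its initial value is that of $(M^z,U^z)$, which is therefore admissible. Lemma~\ref{lem:stab} gives the first four ratios, and hence the same bound for $\tilde J/J^z$. The last ratio follows from \eqref{eq:FG}. The final claim is \eqref{eq:quad} with $\bB=\bK$.
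\end{proof}

\subsection{The empirical measure}

\begin{lem}\label{lem:measure}
W.o.p., $\dd(\mu_k^p,\mu_{k/p}^z)\le1/S$ for all $z$ with $\delta(z,S)\le\eps$ and all $k$ with $s_{k+1}\le S$.
\end{lem}

\begin{proof}
Let $\mathcal Z$ consist of $0$ and the numbers $\pm(1+1/p)^n$, $n\in\mathbb Z$, whose absolute values lie in $[e^{-p},p]$. This set has $\mathcal O(p^2)$ elements. If $\delta(z,S)\le\eps$, then $z^2e^{2\sigma_1s}\le N^z\le2\tilde N$. So some $z'\in\mathcal Z$ satisfies $e^{\sigma_1s}|z-z'|\le C\sqrt{\tilde N}/p$ on $[0,S]$, and hence $\delta(z',S)\le2\eps$.

\paragraph{Lindeberg replacement.}
Fix $z'\in\mathcal Z$ with $|z'-z_0|\le2\eps\lambda_0$, and a grid time $s$. Fix a bounded function $f(x,\xi)$ whose first three $x$-derivatives are bounded by one. Put
\[
\vartheta=\frac{\sqrt p}{U^{z'}(s)},\qquad\bmm=\bmm^{z'}(s),\qquad\bV_j=\vartheta^2\Big((1+\sqrt\eps)\bG^{z'}(s)-\sum_{l<j}\bC_l\Big).
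\]
Stop at the first $j$ for which $s_{j+1}>s$ or $\bV_{j+1}$ is not positive semidefinite. This is a predictable rule. With $\E_\chi$ denoting the average over an independent standard Gaussian variable $\chi$, define
\[
\Psi_j=\frac1p\sum_i\E_\chi f\Big(\vartheta m^i+\vartheta n_j^i+\sqrt{V_j^{ii}}\,\chi,\ \xi^i\Big).
\]
Expand the Gaussian smoothing of $f$ at variance $V_{j+1}^{ii}$. This gives predictable coefficients $|f_{1,i}|,|f_{2,i}|\le1$ such that
\[
\Psi_{j+1}-\Psi_j=\frac1p\sum_i\Big[f_{1,i}\vartheta u_j^i+\tfrac12f_{2,i}\vartheta^2\big((u_j^i)^2-C_j^{ii}\big)+\mathcal O\big(\vartheta^3|u_j^i|^3+\vartheta^3(C_j^{ii})^{3/2}\big)\Big].
\]
Put $\phi_j=\vartheta^2\norm{\bC_j}$ and $\bar\phi_j=\vartheta^2\tr\bC_j/p\le\phi_j$. By \eqref{eq:mom}, and by \eqref{eq:cov} with $\bB=\operatorname{diag}(f_{2,i})$,
\[
|\E_j[\Psi_{j+1}-\Psi_j]|\le C(\phi_j\bar\phi_j/p)^{1/2}+C\phi_j^{1/2}\bar\phi_j .
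\]
A first-order expansion shows that the increment has conditional $L^q$ norm at most $C_q((\phi_j/p)^{1/2}+\bar\phi_j)$.

Suppose now that $\delta(z',S)\le2\eps$. Lemma~\ref{lem:track} and \eqref{eq:riemann} show that $\bV_j$ stays positive semidefinite and that its final trace is at most $Cp\sqrt\eps$. They also give $\phi_j\le C\eps^2$ and $\sum_j\bar\phi_j\le C$. By Lemma~\ref{lem:mart}, the total change of $\Psi$ is $\lesssim\eps$, w.o.p. Let $\mu$ be the empirical measure of $(\vartheta(\bmm+\bn),\bxi)$, and let $\mu'$ be the measure associated with $\mathcal N(\vartheta\bmm,\bV_0)$. We have shown that
\begin{equation}\label{eq:testf}
\Big|\int f\,d(\mu-\mu')\Big|\le C\sqrt\eps .
\end{equation}

\paragraph{From test functions to $\mathcal W_1$.}
Both measures have bounded second moments. Let $b=\eps^{1/20}$. Take a smooth partition of unity $(f_l)$ formed by translates of one bump along $b\mathbb Z^2$. Its supports have diameter $\mathcal O(b)$, and its first three derivatives are $\mathcal O(b^{-3})$. Keep the $\mathcal O(b^{-4})$ functions whose centers $l$ satisfy $\norm l\le1/b$.

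A $1$-Lipschitz function $f$ with $f(0)=0$ differs from $\sum_lf(l)f_l$ by at most $Cb$ in $L^1(\mu+\mu')$. Applying \eqref{eq:testf} to the rescaled functions $f_l$ gives
\[
\mathcal W_1(\mu,\mu')\le Cb+Cb^{-8}\sqrt\eps\le C\eps^{1/20}.
\]
By a union bound, this holds w.o.p.\ for all grid times and all $z'\in\mathcal Z$ with $\delta(z',S)\le2\eps$.

\paragraph{Returning to the original time.}
Given $k$, choose a grid time $s\in[s_k,s_{k+1})$. By \eqref{eq:decomp} and Lemma~\ref{lem:track}, $\norm{\bx_k-\vartheta(\bmm+\bn)}\lesssim\eps\sqrt p$. Also, $\log U^z(s)=\tau k/p+\mathcal O(S^C\eps)$ and $(\log U^z)'=\lambda^z\asymp1$. So $s$ is within $S^C\eps$ of the time that corresponds to $t=k/p$ along the flow with seed $z$.

The functions $\bmm^z/U^z$ and $\bG^z/(U^z)^2$ are $C$-Lipschitz in $s$, in the Euclidean and trace norms respectively. Lemma~\ref{lem:track} applies to both $z$ and $z'$, so \eqref{eq:gauss} gives $\mathcal W_1(\mu',\mu_{k/p}^z)\le C\eps^{1/4}$. Finally, $\lambda_k=\tilde\lambda$ and $Q_k=\be_1^\top\tilde\bv/\sqrt{\tilde N}$ are within $S^C\eps$ of their values under $\mu^z_{k/p}$, again by \eqref{eq:decomp} and Lemma~\ref{lem:track}. The total error is at most $C\eps^{1/20}\le1/S$.
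\end{proof}

\section{Formal proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{The coupling}
Put $\tilde Y(s)=e^{-2\sigma_1s}\tilde N(s)$. The increments $d_j=\sqrt p\,\be_1^\top\bP_{j+1}^{-1}\bze_j$ of $\sqrt p\,\tilde z$ have conditional $L^q$ norm at most $C_q(\tilde Y(s_j)/p)^{1/2}$. Apply Lemma~\ref{lem:mart} between each pair of steps. W.o.p.,
\begin{equation}\label{eq:top}
(\tilde z(s)-\tilde z(r))^2\lesssim\frac1p\sup_{[r,s]}\tilde Y\qquad\text{for all }r\le s\le S .
\end{equation}

We use the Skorokhod embedding \citep[Appendix I]{hall1980}. For a centered variable $d$ with all moments, it gives a possibly randomized stopping time $\mathcal T$ of a Brownian motion $B$ such that $B(\mathcal T)$ has the law of $d$, $\E\mathcal T=\E d^2$, and $\E\mathcal T^q\le C_q\E|d|^{2q}$. At each step, we embed the conditional law of $d_j$ in the next piece of $B$. We then draw $\by_j$ from its conditional law given $d_j$ and the past. This does not change the law of the samples.

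Thus $\sqrt p(\tilde z(n)-z_0)=B(\mathcal T_n)$ for $n=1,\dots,S$, where $\mathcal T_n$ is the accumulated Brownian time. We have
\[
\E_jd_j^2=p\eta_j^2(\be_1^\top\bP_{j+1}^{-1}\be_1)^2\,\bv_j^\top\bK\bv_j .
\]
Applying Lemma~\ref{lem:mart} to the centered increments of the Brownian time gives, w.o.p.,
\begin{equation}\label{eq:clock}
\Big|\mathcal T_n-\int_0^n\frac\tau{\tilde\lambda}e^{-2\sigma_1s}\,\tilde\bv^\top\bK\tilde\bv\,ds\Big|\lesssim p^{-1/2}\sup_{[0,n]}\tilde Y .
\end{equation}
Gaussian tail bounds and the reflection principle also give, w.o.p.,
\begin{equation}\label{eq:modulus}
|B(u)-B(u')|\lesssim(|u-u'|+1/p)^{1/2}\qquad\text{for all }u,u'\le p .
\end{equation}

For $\Delta>0$, define the deterministic numbers
\begin{equation}\label{eq:sn}
\varsigma_n^2=\int_0^n\frac\tau{\lambda^{z_0}}e^{-2\sigma_1s}\big[(\bmm^{z_0})^\top\bK\bmm^{z_0}+\tr(\bK\bG^{z_0})\big]ds .
\end{equation}
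Changing variables from $s$ to $t$ shows that $\varsigma_S=\varsigma$. Lemma~\ref{lem:relax}(a) gives $\varsigma_n\lesssim1$. By A.2 and A.3,
\[
\tr(\bK\bPi)=\E\big[(\be_1^\top\by)^2\norm{\bPi\by}^2\big]\ge\sigma_1\tr(\bPi\bS)-C\sqrt p\ge cp .
\]
Since $\bK\succeq0$ and $\bG^{z_0}(s)\succeq(cs/p)\bPi$ for $s\le1$, we get $\varsigma_n\ge c$ for $n\ge1$.

Set $Z=B(\varsigma^2)/\varsigma$, which is standard Gaussian. By the lower bound on $\varsigma_n$, the event
\[
\mathcal A=\big\{|\sqrt p\,z_0+B(\varsigma_n^2)|\ge S^{-2}\ \text{ for }n=1,\dots,S\big\}
\]
has probability at least $1-C/S$. If $\Delta\le0$, let $Z$ be any standard Gaussian variable.

\subsection{One time window}

\begin{lem}\label{lem:window}
W.o.p.\ the following statements hold.
\begin{enumerate}[(a)]
\item If $\Delta\le0$ or $|Q_0|\ge p^{-1/4}$, then $\delta(z_0,S)\le\eps$.
\item If $\Delta\le\Delta_0$, then $\delta(z,S)\le\eps$ for some $z$.
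\item If $\Delta>0$ and $\mathcal A$ occurs, then $\delta(z_*,S)\le\eps$ and $|z_*|\ge1/p$.
\end{enumerate}
\end{lem}

\begin{proof}
We work on the intersection of the preceding events of overwhelming probability. The rest of the argument is deterministic. Suppose that $\delta(z,n)\le\eps$ for some $z$. Then $\tilde N$ is within a factor $2$ of $N^z$ on $[0,n]$. By \eqref{eq:crude}, the growth bounds of Lemma~\ref{lem:relax} then hold for $\tilde N$ on $[0,n+1]$, up to a constant factor. Only this factor-$2$ comparison is carried through the inductions below, so constants do not accumulate.

\paragraph{The case $\Delta\le0$.}
We have $\delta(z_0,0)=p^{-1/2}$. Suppose that $\delta(z_0,n)\le\eps$ with $n<S$. Lemma~\ref{lem:relax}(b) gives $\tilde Y(r)\lesssim\tilde Y(s)$ for $r\le s\le n+1$. Hence $\Theta\lesssim\tilde N/p$ there. Together with \eqref{eq:top}, this gives $\delta(z_0,n+1)\lesssim p^{-1/2}$, and the induction closes.

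\paragraph{The case $\Delta>0$.}
Assume that $\mathcal A$ occurs or that $\Delta\le\Delta_0$. We prove by induction that
\begin{equation}\label{eq:ind}
\delta(\tilde z(n),n)\lesssim\eps^4,\qquad\big|\sqrt p(\tilde z(n)-z_0)-B(\varsigma_n^2)\big|\lesssim\eps^2 .
\end{equation}
This is clear for $n=0$. Suppose that it holds for some $n<S$. Lemma~\ref{lem:relax}(a) gives
\begin{equation}\label{eq:Ydown}
\tilde Y(s)\lesssim\tilde Y(r)\quad\text{and}\quad\tilde Y(s)\lesssim1\qquad\text{for }r\le s\le n+1 .
\end{equation}
By \eqref{eq:top}, $(\tilde z(n+1)-\tilde z(s))^2\lesssim\tilde Y(s)/p$ on $[0,n+1]$.

We next show that $\Theta\lesssim\eps^8\tilde N$ on $[0,n+1]$. If $n=0$, this is immediate. If $\Delta\le\Delta_0$, it follows from Lemma~\ref{lem:relax}(b). Otherwise $\mathcal A$ occurs, and \eqref{eq:ind} gives $\sqrt p\,|\tilde z(n)|\ge S^{-2}/2$. Since $N^z\ge z^2e^{2\sigma_1s}$, we get $\tilde Y\ge cS^{-4}/p$ on $[0,n+1]$. For $r\le s\le n+1$ and $u=s-r$, monotonicity of $\tilde N$ and \eqref{eq:Ydown} now give
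\[
\frac{e^{2\sigma_2u}\tilde N(r)}{p\tilde N(s)}\lesssim\min\Big\{\frac{e^{2\sigma_2u}}p,\ e^{-2(\sigma_1-\sigma_2)u}\Big\}\le p^{-(\sigma_1-\sigma_2)/\sigma_1}\le\eps^8 .
\]
The middle inequality bounds the minimum by the geometric mean with weights $1-\sigma_2/\sigma_1$ and $\sigma_2/\sigma_1$. This proves the first part of \eqref{eq:ind} for $n+1$.

For the second part, let $r_0$ be the first time at which $\tilde Y\le p^{-1/2}$, or $n+1$ if that is earlier. The function $\tilde Y$ has only upward jumps, so $\tilde Y\ge p^{-1/2}$ on $[0,r_0]$. By \eqref{eq:top} and \eqref{eq:Ydown}, $(\tilde z-z_0)^2\lesssim1/p$. Hence $\delta(z_0,r_0)\lesssim\eps^4+p^{-1/4}\lesssim\eps^4$. By Lemma~\ref{lem:track}, the integrands in \eqref{eq:clock} and \eqref{eq:sn} differ by $\lesssim\eps^4$ on $[0,r_0]$.

If $r_0<n+1$, then $\tilde Y(r_0)$ and $e^{-2\sigma_1r_0}N^{z_0}(r_0)$ are both at most $2p^{-1/2}$. By \eqref{eq:Ydown} and Lemma~\ref{lem:relax}(a), both integrands are then $\lesssim p^{-1/2}$ on $[r_0,n+1]$. In all cases, $|\mathcal T_{n+1}-\varsigma_{n+1}^2|\lesssim\eps^4$. Now \eqref{eq:modulus} completes the induction.

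Taking $n=S$ proves (b). On $\mathcal A$, we have $|z_*|\ge S^{-2}p^{-1/2}\ge1/p$ and $|z_*-\tilde z(S)|\lesssim\eps^2|\tilde z(S)|$. Since $\tilde z(S)^2e^{2\sigma_1s}\le2\tilde N(s)$ on $[0,S]$, it follows that $\delta(z_*,S)\lesssim\eps^2$. This proves (c).

Finally, if $|Q_0|\ge p^{-1/4}$, then $\mathcal A$ occurs by \eqref{eq:modulus}. Also $|z_0-\tilde z(S)|\lesssim p^{-1/4}|\tilde z(S)|$. The same argument gives $\delta(z_0,S)\lesssim\eps^4$, which proves (a).
\end{proof}

\subsection{All times}
Let $k_0=\lfloor c_1Sp\rfloor$, where $c_1\le1/2$ is a small constant such that $s_{2k_0+1}\le S$. Lemmas~\ref{lem:measure} and~\ref{lem:window} prove the theorem for $k\le2k_0$.

At any given step, $\lambda_k\in[1/L',L']$ w.o.p. Conditionally on $\bx_k$, both lemmas therefore apply to the algorithm restarted at step $k$. Only the range of the initial norm has changed, and it is the same range for all $k$. We choose $a$ and $c_1$ to suit this range too. For all the flows involved, $t\ge k_0/p$ implies $s\ge cS$.

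\paragraph{The case $\Delta\le S^{-1/10}$.}
Here $Q_\infty^2\le C\Delta_+$, so $\dd(\mu_\infty^+,\mu_\infty^-)\le CS^{-1/20}$. By Lemma~\ref{lem:relax}(b) and \eqref{eq:tosteady}, every admissible flow is within $CS^{-1/80}$ of $\mu_\infty^+$ for all $t\ge k_0/p$. For any $k\ge k_0$, restart at step $k-k_0$ and use Lemmas~\ref{lem:window}(b) and~\ref{lem:measure}. This gives
\begin{equation}\label{eq:low}
\dd(\mu_k^p,\mu_\infty^+)\le CS^{-1/80}\quad\text{w.o.p., uniformly in }k\ge k_0 .
\end{equation}
Statement (ii) follows. A union bound over $k\le p^D$ gives (i) and (iii).

\paragraph{The case $\Delta>S^{-1/10}$.}
Here $Q_\infty\ge cS^{-1/20}$. Consider an admissible flow with $|z|\ge1/p$. Lemma~\ref{lem:relax}(a), the bound $N\ge z^2e^{2\sigma_1s}$ and \eqref{eq:tosteady} give
\begin{equation}\label{eq:high}
\dd(\mu_t^z,\mu_\infty^{\sgn z})\le S^{-1/5}\qquad\text{for all }t\ge k_0/p .
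\end{equation}
Call step $k$ \emph{settled with sign $\pm$} if $\dd(\mu_k^p,\mu_\infty^\pm)\le2S^{-1/5}$. With probability at least $1-C/S$, all steps $k_0,\dots,2k_0$ are settled with the sign of $z_*$.

If step $k$ is settled with sign $\pm$, then $\pm Q_k\ge Q_\infty/2\ge p^{-1/4}$. Restart at $k$, and use Lemmas~\ref{lem:window}(a) and~\ref{lem:measure} with \eqref{eq:high}. W.o.p., step $k+k_0$ is settled with the same sign. Induction and a union bound over $k\le p^D$ prove (i).

For (ii), take any $k\ge k_0$ and restart at $k-k_0$. By Lemmas~\ref{lem:window}(c) and~\ref{lem:measure} with \eqref{eq:high},
\begin{equation}\label{eq:any}
\Prob(\text{step $k$ is settled with some sign})\ge1-C/S .
\end{equation}
The reflection $x\mapsto-x$ exchanges $\mu_\infty^+$ and $\mu_\infty^-$, so (ii) follows.

For (iii), use Lemma~\ref{lem:window}(a) in the first window. All events in the proof of (i) then hold w.o.p. In both cases, the theorem holds with $c=a/100$.\qed

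\section{The proofs of Corollaries~\ref{cor:pde}--\ref{cor:cold}}\label{app:cor}

\paragraph{Proof of Corollary~\ref{cor:pde}.}
In the spiked model, $R_t=1+\omega Q_t^2$. The mean $\bar\bX_t$ of \eqref{eq:flow} solves
\[
\frac d{dt}\bar\bX_t=\tau\big(\omega Q_t\bxi+\bar\bX_t/\lambda_t-\bar\bX_t\big).
\]
The covariance is $v_t\frac p{p-1}\bPi$, where $v_0=0$ and $\dot v_t=2\tau(1/\lambda_t-1)v_t+\tau^2(1+\omega Q_t^2)$. The measure $\frac1p\sum_i\mathcal N(\bar X_t^i,v_t)\otimes\delta_{\xi^i}$ has the same $Q$ and $\lambda$ as $\mu_t^z$. It is therefore the solution of \eqref{eq:pde} started from $\mu_0^z$. Its coordinate variances differ from those of $\bX_t$ by at most $2v_t/(p-1)$ on average. So the two measures are within $Cp^{-1/2}$ for all $t$, which proves the first claim.

For general initial data $(x,\xi)$ with $\E\xi^2=1$, the solution is the law of
\[
\big(\lambda_tQ_t\,\xi+f_t\,(x-\lambda_0Q_0\xi)+\sqrt{v_t}\,\chi,\ \xi\big).
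\]
Here $\chi$ is an independent standard Gaussian variable, $f_t=e^s/U$, and $v_t=\lambda_t^2(1-Q_t^2)-f_t^2\lambda_0^2(1-Q_0^2)$. These coefficients depend only on $(Q_0,\lambda_0)$, and they do so continuously on bounded time intervals. By Lemma~\ref{lem:relax}, they converge as $t\to\infty$, locally uniformly on $\{Q_0\ne0\}$, to limits that depend only on $\sgn Q_0$. The continuity is therefore uniform in $t$. So the solutions started from $\mu_0^p$ converge to $\mu_t$ uniformly in $t$. Theorem~\ref{thm:main}(iii) completes the proof.\qed

\paragraph{Proof of Corollary~\ref{cor:steady}.}
Since $k_0\le p^{1+a}$, this follows from \eqref{eq:low} and \eqref{eq:any}. The threshold is read off from \eqref{eq:steady}.\qed

\paragraph{Proof of Corollary~\ref{cor:cold}.}
For the seed $0$, Lemma~\ref{lem:relax}(c) gives
\[
\lambda^0=\lambda_b+\mathcal O(e^{-cs}),\qquad\log U^0=\lambda_bs+b+\mathcal O(e^{-cs}),
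\]
with a constant $|b|\le C$. For a small seed $z$, put $\phi(s)=z^2e^{2\Delta s}$. As long as $\phi$ is below a small constant $c_2$, the functions $(z^2e^{2\sigma_1s},M_2^0,\dots,M_p^0,U^0)$ satisfy \eqref{eq:pert} with $|\nu_1|+|\nu_2|\le C\phi$. Since $\int_0^s\phi\le C\phi(s)$, Lemma~\ref{lem:stab} shows that $N^z/N^0$, $U^z/U^0$ and $G_i^z/G_i^0$ are $1+\mathcal O(\phi)$. Using $|Q^z|=|z|e^{\sigma_1s}/(\lambda^zU^z)$ and $\tau t=\log U^z$, we get in this range
\begin{equation}\label{eq:escape}
\log|Q_t^z|=\log|z|+\alpha t+b'+\mathcal O(e^{-cs}+\phi),\qquad E_b(s)\le C(e^{-cs}+\phi).
\end{equation}
Here $b'=-\sigma_1b/\lambda_b-\log\lambda_b$ does not depend on $z$. In the same range, $N^z\asymp e^{2\lambda_bs}$. After $\phi$ reaches $c_2$, Lemma~\ref{lem:relax}(a) gives
\[
z^2e^{2\sigma_1s}\le N^z(s)\le C(1+s)z^2e^{2\sigma_1s}.
\]
Hence $N^z(s)\ge ce^{2\lambda_bs}$ for all $s$. Also, $\varsigma^2\le C\int_0^S(e^{-2\Delta s}+(1+s)z_0^2)\,ds\le C$. We showed $\varsigma\ge c$ in Appendix~\ref{app:proof}.

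For $z=p^{-1/2}$, the function $\phi$ reaches $c_2$ at macroscopic time $t_p+\mathcal O(1)$, and $Q^\circ\ge c$ at that time. So \eqref{eq:escape} gives the bound on $Q^\circ_{t_p-u}$. Restarting at that time and using Lemma~\ref{lem:relax}(a) gives the bound on $Q^\circ_{t_p+u}$, since $Q_\infty\ge c$.

Since $\log|W|$ is tight, it remains to treat $z=W/\sqrt p$ with $\log|W|$ bounded. Restart the flow with seed $z$ at time $t_p/2$. Restart the flow with seed $p^{-1/2}$ at time $t_p/2+\alpha^{-1}\log|W|$. Rescale both to $U=1$, and call them $M^{(1)}$ and $M^{(2)}$. By \eqref{eq:escape}, their initial first coordinates have ratio $1+\mathcal O(p^{-c})$. Their other initial coordinates differ by $\mathcal O(p^{-c})$ in $\ell^1$. Since $N^{(2)}(s)\ge ce^{2\sigma_2s}$, the functions
\[
\hat M_i=M_i^{(2)}+\big(M_i^{(1)}(0)-M_i^{(2)}(0)\big)e^{2\sigma_is},\qquad\hat U=U^{(2)}
\]
satisfy \eqref{eq:pert} with $|\nu_1|+|\nu_2|=\mathcal O(p^{-c})$. By Lemma~\ref{lem:stab}, the clocks $\log U$ and the absolute overlaps of the two flows agree up to $o(1)$ until macroscopic time $2t_p$. Before the restart, both overlaps are $o(1)$. After time $2t_p$, both are $Q_\infty+o(1)$ in absolute value, by Lemma~\ref{lem:relax}(a) as above. The sign of $Q^z$ is that of $W$. Theorem~\ref{thm:main}(i) completes the proof.\qed

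\section{The proof of Theorem~\ref{thm:oja}}\label{app:oja}

Take $\bv_0=\bx_0/\sqrt p$ and $\eta_k=\tau/p$ in the recursion $\bv_{k+1}=(\bI+\eta_k\by_k\by_k^\top)\bv_k$. Then Oja's iterate is $\sqrt p\,\bv_k/\norm{\bv_k}$. Set $\lambda=\tilde\lambda=1$, $s=\tau t$, $U=\sqrt N$ and $\hat U=\sqrt{\tilde N}$. The moment equations become
\[
M_i'=2\sigma_iM_i+2h\pi_iA,\qquad\theta=(1+h)R,
\]
and \eqref{eq:FG}--\eqref{eq:volterra} still hold. We now check the steps that used the equation for the norm.

\paragraph{Boundedness.}
Lemma~\ref{lem:lambda} is not needed. We have
\[
0\le\log\frac{\norm{\bv_{k+1}}^2}{\norm{\bv_k}^2}\le(2\eta_k+\eta_k^2\norm{\by_k}^2)\frac{(\by_k^\top\bv_k)^2}{\norm{\bv_k}^2}.
\]
The right side has conditional $L^q$ norm $\mathcal O(1/p)$. So \eqref{eq:BR} gives \eqref{eq:crude} w.o.p.

\paragraph{Stability.}
The moment equations are linear with nonnegative coefficients. The bound $|\delta M_i|\le CM_i$ at time $1$ therefore persists. This gives \eqref{eq:lin}, and hence Lemma~\ref{lem:stab}, for $N$ and $A$. The equation for $U$ and the error $\nu_2$ are dropped.

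\paragraph{Growth.}
Put $q(\kappa)=1-h\kappa g(\kappa)/(1+h)$. Then $q(\lambda_b)=0$, $q(\max(\sigma_1,\lambda_b))=Q_\infty^2$, and $q'\ge c$ on $(\sigma_2,L+1]$. At the barrier in Lemma~\ref{lem:relax}(a), we now have $R\ge\kappa/(1+h)$. This again gives $\sigma_1/\Lambda\ge q(\kappa)/g(\kappa)$.

\paragraph{Relaxation.}
For $\lambda_*\in\{\lambda_b,\max(\sigma_1,\lambda_b)\}$, take
\[
\iota_*=\frac{h\lambda_*}{1+h},\qquad\ell=1,\qquad E_*=\sum_i|w_i-w_i^*|,\qquad V=\sum_iw_i^*\log\frac{w_i^*}{w_i}.
\]
The computation leading to \eqref{eq:diss} now gives
\[
-\frac{V'}2=\frac{(\theta-\lambda_*)^2}{(1+h)\lambda_*}+\iota\mathcal D+\frac\theta{\lambda_*}(\lambda_*-\sigma_1)w_1 .
\]
So \eqref{eq:Vineq} holds. The rest of Lemma~\ref{lem:relax} follows as before, using $(\log U)'=\theta$ and $|\theta-\lambda_*|\le CE_*$. The steady states $\mu_\infty^\pm$ have mean $\pm Q_\infty\bxi$ and covariance $p\sum_{i\ge2}w_i^*\be_i\be_i^\top$.

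\medskip
Appendices~\ref{app:stoch} and~\ref{app:proof} use only the recursion for $\bv_k$ and the statements just checked. The change of time in Lemma~\ref{lem:measure} is now exact. In the proof of Corollary~\ref{cor:cold}, the relation $s=\tau t$ gives \eqref{eq:escape} with $\alpha=\tau(\sigma_1-\lambda_b)$ and $b'=-b$. The remaining steps are unchanged.\qed

\begin{thebibliography}{99}
\bibitem[Bakhtin(2011)]{bakhtin2011} Y.~Bakhtin. Noisy heteroclinic networks. \emph{Probability Theory and Related Fields}, 150, 2011.

\bibitem[Ben Arous et~al.(2021)]{bgj2021} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Ben Arous et~al.(2022)]{bgj2022} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. In \emph{Advances in Neural Information Processing Systems}, 2022.

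\bibitem[Cloez and Gabriel(2022)]{cloez2022} B.~Cloez and P.~Gabriel. Fast, slow convergence, and concentration in the house of cards replicator-mutator model. arXiv:2203.07924, 2022.

\bibitem[Collins-Woodfin et~al.(2024)]{collins2024} E.~Collins-Woodfin, C.~Paquette, E.~Paquette, and I.~Seroussi. Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. \emph{Information and Inference}, 13, 2024.

\bibitem[Demir and Do\u{g}an(2025)]{demir2025} S.~Demir and Z.~Do\u{g}an. Implicitly normalized online PCA: A regularized algorithm with exact high-dimensional dynamics. arXiv:2512.01231, 2025.

\bibitem[Dey(2026)]{dey2026} A.~Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.

\bibitem[Gheissari and Jagannath(2025)]{gj2025} R.~Gheissari and A.~Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634, 2025.

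\bibitem[Hall and Heyde(1980)]{hall1980} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Hofbauer(1985)]{hofbauer1985} J.~Hofbauer. The selection mutation equation. \emph{Journal of Mathematical Biology}, 23, 1985.

\bibitem[Jain et~al.(2016)]{jain2016} P.~Jain, C.~Jin, S.~M. Kakade, P.~Netrapalli, and A.~Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. In \emph{Conference on Learning Theory}, 2016.

\bibitem[Johnstone(2001)]{johnstone2001} I.~M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Annals of Statistics}, 29, 2001.

\bibitem[Kingman(1978)]{kingman1978} J.~F.~C. Kingman. A simple model for the balance between selection and mutation. \emph{Journal of Applied Probability}, 15, 1978.

\bibitem[Oja(1982)]{oja1982} E.~Oja. Simplified neuron model as a principal component analyzer. \emph{Journal of Mathematical Biology}, 15, 1982.

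\bibitem[Pinelis(1994)]{pinelis1994} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

\bibitem[Wang and Lu(2016)]{wang2016} C.~Wang and Y.~M. Lu. Online learning for sparse PCA in high dimensions: Exact dynamics and phase transitions. In \emph{IEEE Information Theory Workshop}, 2016.

\bibitem[Wang et~al.(2017)]{wang2017} C.~Wang, J.~Mattingly, and Y.~M. Lu. Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA. arXiv:1712.04332, 2017.
\end{thebibliography}

\end{document}
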